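# PCF inversion: a short proof that the path characteristic function determines measures on the path space

Claude

*Autonomous unpublished manuscript*

## Abstract

The path characteristic function (PCF) of a random path is the expectation of its unitary feature. Its use as a GAN discriminator by Lou, Li and Ni rests on their characteristicity theorem: the PCF determines the law of a time-augmented path of bounded variation. Earlier proofs pass through the signature, the separation of signatures by unitary representations, and a Stone–Weierstrass argument. We give a one-page proof that needs none of these. For explicit diagonal and Toeplitz matrices, a single application of the product rule shows that the normalised sum of the entries of the unitary feature tends to $\exp(i\sum_r\langle\lambda_r,\mathbf x_{t_r}\rangle)$. Taking expectations recovers the ordinary characteristic function of every finite-dimensional marginal. No moment or compactness assumption is made.

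## 1 Introduction

Characteristic functions are a convenient tool for comparing distributions in generative modelling ([1]), because they always exist and they determine the law. Lou, Li and Ni [9] brought this approach to time series. They replace $e^{i\langle\lambda,x\rangle}$ by the *unitary feature* of a path, which solves a linear matrix equation driven by the path, and call its expectation the *path characteristic function* (PCF). The main theorem behind their PCF-GAN is that the PCF determines the law of a time-augmented path of bounded variation ([9, Theorem 3.2]).

We prove this theorem by reducing it directly to its classical counterpart on $\mathbb R^n$. The idea is to use the time coordinate as a clock. We let time act on functions on a circle by translation, and space by multiplication with a function $f$. A narrow bump carried once around the circle sees only the value $f(t)$ at time $t$, so it comes back multiplied by $\exp(i\int\langle f,\mathrm d\mathbf x\rangle)$. Trigonometric polynomials provide such bumps in finite dimensions.

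The contributions of this note are:

- a self-contained proof of the characteristicity theorem, which consists of Definition 3.3 and Appendix B.1;
- an explicit formula for the characteristic functions of the marginals in terms of the PCF, with an error bound at each matrix order; and
- short derivations of the separation and metrisation properties of the PCF distance.

**Related work.** The proof in [9, Theorem B.1] builds on the theory of Chevyrev and Lyons [3]. Written in full, that route has three stages.

1. *The signature determines the path.* Here [9] invokes Hambly and Lyons [5], whose theorem has recent new proofs ([13, 14]). For time-augmented paths one can instead find the moments $\int t^k\,\mathrm d\mathbf x_t$ in the signature and use polynomial approximation (see [14, §1.1]).
2. *Unitary features determine the signature.* This is [3, Theorem 4.8], which uses a theorem of Giambruno and Valenti on polynomial identities. Li, Lyu, Ni and Tao [7] later gave an explicit recovery formula and showed that real antisymmetric matrices suffice (see also [8, §2.4]).
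3. *Separation of points gives separation of measures.* Tensor products and duals make the matrix coefficients a $*$-algebra, to which the Stone–Weierstrass theorem for tight measures applies ([3, Lemma 4.2]). This stage is left implicit in [9].

The simplest earlier proof known to us combines the elementary form of stage 1, the formula of [7], and stage 3. Our proof replaces all three stages by one estimate, Lemma 3.4. It does not expand the feature in iterated integrals, build an algebra of functions, or use tightness. The earlier theory has wider scope, as we discuss in §4.

The clock is borrowed from quantum mechanics. Making a time-dependent equation autonomous by adding a translation generator is Howland's method ([6]). The finite clock used here, with equally spaced frequencies and their uniform superposition as initial state, is that of Salecker–Wigner [12] and Peres [11]. Clocks are used to implement timed unitaries with time-independent Hamiltonians in [10, 15], and these works are the closest in method to Lemma 3.4. The link between Toeplitz matrices and the Fejér kernel is classical ([4]). To our knowledge, the application of these ideas to the PCF and the resulting inversion formula are new.

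## 2 Preliminaries

### 2.1 Characteristic functions and laws of random paths

As in [9], $\mathrm{BV}([0,T];\mathbb R^d)$ is the space of continuous paths of bounded variation, and

$$
\mathcal X:=\big\{\bar{\mathbf x}:t\mapsto(t,\mathbf x_t)\ :\ \mathbf x\in\mathrm{BV}([0,T];\mathbb R^d),\ \mathbf x_0=0\big\}.
$$

We identify $\bar{\mathbf x}$ with $\mathbf x$. The variation measure $|\mathrm d\mathbf x|$ is finite, with mass $\mathrm{Tot.Var.}(\mathbf x)$. It has no atoms, since $\mathbf x$ is continuous.

The space $\mathcal X$ carries the usual $\sigma$-algebra $\mathcal F$ generated by the evaluations $\mathbf x\mapsto\mathbf x_t$. This is the Borel $\sigma$-algebra of the uniform norm; for the BV-norm, see Appendix A.2.

Besides Stieltjes calculus and dominated convergence, the main proof uses two textbook facts ([2, §29 and Theorem 3.3]).

- **(F1)** Probability measures on $\mathbb R^n$ with the same characteristic function are equal.
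- **(F2)** Probability measures that agree on a $\pi$-system agree on the $\sigma$-algebra it generates. In particular, a law on $(\mathcal X,\mathcal F)$ is determined by its finite-dimensional marginals.

### 2.2 Unitary feature of a path

Let $\mathfrak u(m)$ be the space of anti-Hermitian $m\times m$ matrices, and $\mathcal L_m$ the space of linear maps $\mathbb R^{d+1}\to\mathfrak u(m)$. Each $M\in\mathcal L_m$ has the form

$$
M(\tau,z)=\tau A+B(z),\qquad \tau\in\mathbb R,\ z\in\mathbb R^d,
$$

with $A\in\mathfrak u(m)$ and $B:\mathbb R^d\to\mathfrak u(m)$ linear. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb C^m$ and for the associated operator norm.

**Definition 2.1.** The *unitary feature* of $\mathbf x\in\mathcal X$ under $M\in\mathcal L_m$ is $\mathcal U_M(\mathbf x):=\mathbf y_T$, where

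$$
\mathrm d\mathbf y_t=\mathbf y_t\,M(\mathrm d\bar{\mathbf x}_t)=\mathbf y_t\big(A\,\mathrm dt+B(\mathrm d\mathbf x_t)\big),\qquad \mathbf y_0=I_m. \tag{1}
$$

Every $\mathbf y_t$ is unitary, because $\mathrm d(\mathbf y_t\mathbf y_t^*)=0$.

**Remark 2.2.** In [9] the domain of $M$ is written $\mathbb R^d$ throughout. On $\mathcal X$ it has to include the time coordinate, as it does in [8, Remark 2.5]. Otherwise the scalar paths $t$ and $t^2$ on $[0,1]$ would have the same features.

**Convention 2.3.** From now on $T=1$. This loses nothing, since replacing $\mathbf x_t$ by $\mathbf x_{Tt}$ and $A$ by $TA$ leaves the unitary feature unchanged.

## 3 Path characteristic function and its inversion

### 3.1 Path characteristic function (PCF)

**Definition 3.1.** The PCF of an $\mathcal X$-valued random variable $\mathbf X$ is the map

$$
\mathbf\Phi_{\mathbf X}(M):=\mathbb E[\mathcal U_M(\mathbf X)],\qquad M\in\mathcal L_m,\ m\ge1.
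$$

The expectation exists because $\mathcal U_M$ is bounded and measurable (Appendix A.1). Our goal is the following result, which is [9, Theorem 3.2].

**Theorem 3.2 (Characteristicity).** *Two $\mathcal X$-valued random variables $\mathbf X$ and $\mathbf Y$ are equal in law if and only if $\mathbf\Phi_{\mathbf X}=\mathbf\Phi_{\mathbf Y}$.*

It is proved in Appendix B.1, together with Lemma 3.4 and Theorem 3.5 below.

### 3.2 An inversion formula via a clock

Let $e_k(s):=e^{2\pi iks}$. We identify $\mathbb C^m$ with the span of the orthonormal functions $e_1,\dots,e_m$ in $L^2(\mathbb R/\mathbb Z)$, and write $P$ for the orthogonal projection onto this span.

**Definition 3.3 (Clock maps).** Let $f:\mathbb R/\mathbb Z\to\mathbb R^d$ be bounded and Borel. Define $M_{m,f}(\tau,z):=\tau A+B(z)$ and a unit vector $v\in\mathbb C^m$ by

$$
Au:=u',\qquad B(z)u:=iP\big(\langle f,z\rangle\,u\big),\qquad v:=\frac{e_1+\dots+e_m}{\sqrt m}.
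$$

As matrices,

$$
A=2\pi i\,\mathrm{diag}(1,\dots,m),\qquad B(z)_{jk}=i\int_0^1\langle f(s),z\rangle\,e^{2\pi i(k-j)s}\,\mathrm ds .
$$

Both are anti-Hermitian, so $M_{m,f}\in\mathcal L_m$.

The function $v$ is the bump described in §1, and the probability density $|v|^2$ is the Fejér kernel. Summing the geometric series gives

$$
|v(s)|^2=\frac{\sin^2(\pi ms)}{m\sin^2(\pi s)}\le\frac1{4ms^2}\qquad\text{for }0<|s|\le\tfrac12. \tag{2}
$$

The key estimate says that $v$ is almost an eigenvector of the unitary feature.

**Lemma 3.4 (Clock estimate).** *For every $\mathbf x\in\mathcal X$,*

$$
\Big\|\,\mathcal U_{M_{m,f}}(\mathbf x)\,v-e^{i\int_0^1\langle f(t),\mathrm d\mathbf x_t\rangle}\,v\,\Big\|\le\int_0^1\varepsilon_m(t)\,|\mathrm d\mathbf x_t|, \tag{3}
$$

*where*

$$
\varepsilon_m(t):=\Big(\int_{-1/2}^{1/2}|f(t+s)-f(t)|^2\,|v(s)|^2\,\mathrm ds\Big)^{1/2}.
$$

Choosing $f$ to be a step function gives the marginals.

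**Theorem 3.5 (Inversion formula).** *Let $t_1,\dots,t_n\in[0,1]$ and $\lambda_1,\dots,\lambda_n\in\mathbb R^d$. Put $f:=\sum_r\lambda_r\mathbf 1_{[0,t_r)}$ on $[0,1)$, extended periodically. Then, for every $\mathcal X$-valued random variable $\mathbf X$,*

$$
\mathbb E\Big[\exp\Big(i\sum_{r=1}^n\langle\lambda_r,\mathbf X_{t_r}\rangle\Big)\Big]=\lim_{m\to\infty}\frac1m\sum_{j,k=1}^m\mathbf\Phi_{\mathbf X}(M_{m,f})_{jk}. \tag{4}
$$

**Remark 3.6 (Rate).** If instead $f$ is $L$-Lipschitz on $\mathbb R/\mathbb Z$, then (2) gives $\varepsilon_m\le L/(2\sqrt m)$. By (3),

$$
\Big|\,v^*\mathbf\Phi_{\mathbf X}(M_{m,f})\,v-\mathbb E\,e^{i\int_0^1\langle f,\mathrm d\mathbf X\rangle}\Big|\le\mathbb E\min\Big\{2,\ \frac{L\,\mathrm{Tot.Var.}(\mathbf X)}{2\sqrt m}\Big\}.
$$

### 3.3 Consequences for the PCF distance

Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm. For a probability measure $\mathcal M$ on $\mathcal L_m$, the PCF distance of [9] is given by

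$$
\mathrm{PCFD}^2_{\mathcal M}(\mathbf X,\mathbf Y):=\mathbb E_{M\sim\mathcal M}\,\|\mathbf\Phi_{\mathbf X}(M)-\mathbf\Phi_{\mathbf Y}(M)\|_{\rm HS}^2 .
$$

The next two statements correspond to [9, Lemma 3.4 and Theorem 3.8]. Their proofs are in Appendix B.2 and do not use the universality of unitary features.

**Corollary 3.7 (Separation of points).** *Suppose $\mathbf X$ and $\mathbf Y$ have different laws. Then $\mathrm{PCFD}_{\mathcal M}(\mathbf X,\mathbf Y)>0$ for all sufficiently large $m$ and every $\mathcal M$ with full support in $\mathcal L_m$.*

**Corollary 3.8 (Convergence in law).** *For $j\ge1$, let $\mathcal M_j$ be a probability measure on some $\mathcal L_{m_j}$. Assume that, for each $m$, the supports of the $\mathcal M_j$ with $m_j=m$ have dense union in $\mathcal L_m$. Then*

$$
\widetilde{\mathrm{PCFD}}:=\sum_{j\ge1}2^{-j}\min\{1,\mathrm{PCFD}_{\mathcal M_j}\}
$$

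*is a metric on laws on $\mathcal X$. If $\mathcal K\subset\mathcal X$ is compact in the BV-norm, this metric metrises weak convergence of laws on $\mathcal K$.*

## 4 Conclusion

**Conclusion.** The characteristic function of each marginal of a random path is a limit of explicit matrix coefficients of its PCF. Characteristicity therefore follows from Fourier uniqueness on $\mathbb R^n$. At each order it is enough to use one fixed diagonal matrix for time and Toeplitz matrices for space.

**Limitation and future work.** The argument uses the time coordinate and bounded variation, both of which are part of the definition of $\mathcal X$ in [9]. It does not reprove the more general results of [3, 7] on laws of signatures, which apply to rough paths and need no time coordinate. We have not tested whether the maps $M_{m,f}$ are useful for initialising the PCF-GAN discriminator.

---

Appendix A records two routine points about the setting. Appendix B proves the results of §3.

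## A Preliminaries

### A.1 Measurability of the unitary feature

Divide $[0,1]$ into $N$ equal intervals. Let $\Delta_k$ and $\ell_k$ be the increment and the total variation of $t\mapsto M(\bar{\mathbf x}_t)$ on the $k$-th interval $[a,b]$. By (1) and unitarity, $\|\mathbf y_a^{-1}\mathbf y_t-I_m\|\le\ell_k$ for $t\in[a,b]$. Using (1) again gives $\|\mathbf y_a^{-1}\mathbf y_b-I_m-\Delta_k\|\le\ell_k^2$. Telescoping,

$$
\big\|\mathcal U_M(\mathbf x)-(I_m+\Delta_1)\cdots(I_m+\Delta_N)\big\|\le e^{\sum_k\ell_k}\sum_k\ell_k^2 .
$$

The right-hand side tends to $0$, because $\sum_k\ell_k$ does not depend on $N$ and $\max_k\ell_k\to0$. So $\mathcal U_M$ is a pointwise limit of polynomials in finitely many evaluations, and is $\mathcal F$-measurable.

### A.2 Laws for the BV-norm

One may also regard $\mathbf X$ and $\mathbf Y$ as random variables for the BV-norm. As usual in a non-separable Banach space, this means that their Borel laws are carried by a closed separable set $S$, which holds for all tight laws. Theorem 3.2 covers this reading too.

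Indeed, closed BV-balls belong to $\mathcal F$, since the BV-norm of a continuous path can be computed from rational times. The set $S$ is the intersection over $n$ of the unions of the closed balls of radius $1/n$ centred on a countable dense subset of $S$. Hence $S\in\mathcal F$. Every relatively open subset of $S$ is the trace on $S$ of a countable union of closed balls. So all Borel subsets of $S$ lie in $\mathcal F$, and two such laws that agree on $\mathcal F$ are equal.

## B Path characteristic function and its inversion

### B.1 Proof of characteristicity

**Proof of Lemma 3.4.** Put $v_t:=e^{-tA}v=v(\cdot-t)$, so that $v_0=v_1=v$. Since $Pv_t=v_t$, for every $z\in\mathbb R^d$ we have

$$
\big(B(z)-i\langle f(t),z\rangle\big)v_t=iP\big(\langle f(\cdot)-f(t),z\rangle\,v_t\big).
$$

The projection $P$ does not increase the $L^2$-norm. Therefore

$$
\big\|\big(B(z)-i\langle f(t),z\rangle\big)v_t\big\|\le\varepsilon_m(t)\,|z|. \tag{5}
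$$

Let $\mathbf y$ solve (1) with $M=M_{m,f}$, and set

$$
\phi_t:=\int_0^t\langle f(s),\mathrm d\mathbf x_s\rangle,\qquad w_t:=e^{-i\phi_t}\,\mathbf y_t\,v_t .
$$

The three factors of $w_t$ are continuous and of bounded variation, so the product rule applies. The term $A\,\mathrm dt$ in (1) cancels against $\mathrm dv_t=-Av_t\,\mathrm dt$, which leaves

$$
\mathrm dw_t=e^{-i\phi_t}\,\mathbf y_t\,\big(B(\mathrm d\mathbf x_t)-i\langle f(t),\mathrm d\mathbf x_t\rangle\big)\,v_t .
$$

Since $e^{-i\phi_t}\mathbf y_t$ is unitary, (5) gives

$$
\|\mathbf y_1v-e^{i\phi_1}v\|=\|w_1-w_0\|\le\int_0^1\varepsilon_m(t)\,|\mathrm d\mathbf x_t|.\qquad\square
$$

**Proof of Theorem 3.5.** Fix $\mathbf x\in\mathcal X$. Since $\mathbf x$ is continuous and $\mathbf x_0=0$,

$$
\int_0^1\langle f(t),\mathrm d\mathbf x_t\rangle=\sum_r\langle\lambda_r,\mathbf x_{t_r}\rangle .
$$

We have $\varepsilon_m\le2\|f\|_\infty$ everywhere, because $|v|^2$ has integral $1$. Suppose $t\in[0,1]$ lies at distance $\delta>0$ from the finite set $D:=\{0,t_1,\dots,t_n,1\}$. Then $f(t+s)=f(t)$ for $|s|<\delta$, and (2) gives

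$$
\varepsilon_m(t)^2\le\frac{\|f\|_\infty^2}{m\delta^2}\longrightarrow0 .
$$

The finite measure $|\mathrm d\mathbf x|$ gives no mass to $D$. By dominated convergence, the right-hand side of (3) tends to $0$. Pairing with the unit vector $v$, we obtain

$$
\frac1m\sum_{j,k=1}^m\mathcal U_{M_{m,f}}(\mathbf x)_{jk}=v^*\,\mathcal U_{M_{m,f}}(\mathbf x)\,v\longrightarrow\exp\Big(i\sum_r\langle\lambda_r,\mathbf x_{t_r}\rangle\Big).
$$

This holds for every $\mathbf x\in\mathcal X$, and by unitarity the left-hand side has modulus at most $1$. Put $\mathbf x=\mathbf X$ and take expectations. Dominated convergence gives (4). $\square$

**Proof of Theorem 3.2.** Equal laws clearly give equal PCFs. Conversely, suppose $\mathbf\Phi_{\mathbf X}=\mathbf\Phi_{\mathbf Y}$. By (4), the vectors $(\mathbf X_{t_1},\dots,\mathbf X_{t_n})$ and $(\mathbf Y_{t_1},\dots,\mathbf Y_{t_n})$ have the same characteristic function for all $t_1,\dots,t_n$. By (F1) they have the same law, and by (F2) so do $\mathbf X$ and $\mathbf Y$. $\square$

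### B.2 Proofs for the PCF distance

Let $\mathbf y$ and $\mathbf y'$ solve (1) for $(M,\mathbf x)$ and $(M',\mathbf x')$, where $M,M'\in\mathcal L_m$. Then

$$
\mathrm d(\mathbf y\,\mathbf y'^*)=\mathbf y\,\big(M(\mathrm d\bar{\mathbf x})-M'(\mathrm d\bar{\mathbf x}')\big)\,\mathbf y'^* .
$$

Integrating and using unitarity gives the following bound (compare [9, Proposition B.6]):

$$
\|\mathcal U_M(\mathbf x)-\mathcal U_{M'}(\mathbf x')\|\le\mathrm{Tot.Var.}\big(M(\bar{\mathbf x})-M'(\bar{\mathbf x}')\big). \tag{6}
$$

So $\mathcal U_M(\mathbf x)$ is continuous in $M$, and continuous in $\mathbf x$ for the BV-norm. By dominated convergence, every PCF is continuous on each $\mathcal L_m$.

**Proof of Corollary 3.7.** By (F1) and (F2), there are $t_r$ and $\lambda_r$ for which the left-hand side of (4) differs between $\mathbf X$ and $\mathbf Y$. Hence $\mathbf\Phi_{\mathbf X}(M_{m,f})\ne\mathbf\Phi_{\mathbf Y}(M_{m,f})$ for all large $m$. By continuity, the two PCFs differ on a non-empty open subset of $\mathcal L_m$. This set has positive $\mathcal M$-measure. $\square$

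**Proof of Corollary 3.8.** Each $\mathrm{PCFD}_{\mathcal M_j}$ is an $L^2$-distance between PCFs, so $\widetilde{\mathrm{PCFD}}$ is a pseudometric. If it vanishes for $\mathbf X$ and $\mathbf Y$, then by continuity their PCFs agree on the support of every $\mathcal M_j$, and hence everywhere. The laws then agree by Theorem 3.2. Thus $\widetilde{\mathrm{PCFD}}$ is a metric.

Suppose $\mathbf X_n\to\mathbf X$ in law on $\mathcal K$. Each $\mathcal U_M$ is bounded, and continuous by (6), so $\mathbf\Phi_{\mathbf X_n}\to\mathbf\Phi_{\mathbf X}$ pointwise. On $\mathcal L_m$, all PCFs are bounded by $\sqrt m$ in Hilbert–Schmidt norm. Dominated convergence, first in $M$ and then in $j$, gives $\widetilde{\mathrm{PCFD}}(\mathbf X_n,\mathbf X)\to0$.

The laws on $\mathcal K$ form a compact metrisable space under weak convergence, and by Appendix A.2 they are determined by their restrictions to $\mathcal F$. We have shown that the identity map from this space to the same set with the metric $\widetilde{\mathrm{PCFD}}$ is continuous. A continuous bijection from a compact space to a Hausdorff space is a homeomorphism. $\square$
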